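# A Curse of Dimensionality for the Energy-Based Sliced Wasserstein Distance with Power Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy-based sliced Wasserstein (EBSW) distance of Nguyen and Ho weights each projecting direction by an energy of the projected transport cost. For increasing energies it lies between the sliced and max-sliced distances, both of which can be estimated with exponents that do not depend on the dimension. We show that the EBSW need not share this property. For measures on the unit ball of $\mathbb R^d$, $d\ge2$, and the energy $x^q$, $q\ge1$, the minimax rate for estimating the EBSW of order $p$ from two samples of size $n$ is $n^{-q/(2(d-1+pq))}$. For $q\le2$, this is polynomially slower than estimating the Wasserstein distance itself. We also determine the rate for the shifted energy $x^q+\varepsilon$, uniformly in $\varepsilon\in[0,1]$. For $p\le2$, we determine the rate for $x^q$ over Hölder densities bounded above and below, where the curse persists. In contrast, the energies $e^{\gamma x}$, $\gamma\ge1$, lose at most a factor $(\log n)^{1/p}$ against uniform slicing, and this loss is attained. Upper and lower bounds match up to constants, which may depend on the dimension.

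## 1 Introduction

Slicing is used in statistics largely because it removes the dimension from the exponent of the convergence rate. On a bounded set, the sliced Wasserstein (SW) and max-sliced Wasserstein (Max-SW) distances of order $p$ can be estimated at rate $n^{-1/(2p)}$ [3, 9, 10, 13]. Nguyen and Ho [11] proposed the EBSW, which favors discriminative directions without solving an optimization problem. They considered polynomial and exponential energies, and reported improvements with both $f(x)=x$ and $f(x)=e^x$.

Their Proposition 2 bounds the EBSW between a measure and its own empirical measure, and they conclude that the EBSW avoids the curse of dimensionality. For a metric, such a bound controls the error in estimating the distance between two unknown measures, by the triangle inequality. That inequality is left open in [11]. We ask whether the two-sample guarantee holds nonetheless, for any estimator.

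The answer depends on the energy. Suppose that two measures differ appreciably only in a narrow cap of directions. A power energy concentrates the slicing distribution on that cap, so the EBSW reports the discrepancy there. Now add a much smaller discrepancy that is visible from a fixed fraction of all directions. It can be too small to detect from samples and still dominate the normalizing constant. The slicing distribution then leaves the cap, and the EBSW drops.

**Contribution.** For measures on the unit ball, with $d\ge2$ and $p,q\ge1$, we prove the following.

1. We find the minimax rate for the energies $x^q+\varepsilon$, jointly in $n$ and $\varepsilon\in[0,1]$. For $p=2$ and $f(x)=x$, the variant called EBSW-1 in [11], it is $n^{-1/(2d+2)}$. The one-sample bound of [11] therefore cannot be upgraded to a two-sample bound with a dimension-free exponent for this variant.

2. For $f(x)=x^q$, we show that the curse survives two relaxations. One is to assume Hölder densities bounded above and below, where we obtain the exact rate for $p\le2$. The other is to ask only whether the EBSW is below the sampling level $n^{-1/(2p)}$ or well above it.

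3. We find the minimax rate for $e^{\gamma x}$, jointly in $n$ and $\gamma\ge1$. It is always within a logarithmic factor of the rate for the SW. This gives a statistical reason for the preference for exponential energies that [11] reached experimentally.

**Organization.** Section 2 recalls the distances and earlier work. Section 3 states the results, and Section 4 specializes them to $p=2$. Section 5 discusses limitations. All proofs are in Appendix A.

**Notations.** Throughout, $d\ge2$ and $p,q\in[1,\infty)$. We write $B$ for the closed unit ball, $\omega$ for the uniform probability measure on $B$, and $\mathcal P(B)$ for the set of probability measures on $B$. The law of $\theta^\top X$ for $X\sim\mu$ is $\theta\sharp\mu$. For a function $g$ on $\mathbb S^{d-1}$, its mean and $L^r$ norm under the uniform probability measure are $\langle g\rangle$ and $\|g\|_r$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,p,q$ and the smoothness parameters $s,M$. They never depend on $n$, $\varepsilon$ or $\gamma$.

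## 2 Background

**Sliced and max-sliced Wasserstein.** For $\mu,\nu\in\mathcal P(B)$, put
$$a(\theta)=W_p(\theta\sharp\mu,\theta\sharp\nu),\qquad A=a^p .$$
Then $\mathrm{SW}_p=\|a\|_p$ and $\text{Max-SW}_p=\|a\|_\infty$. Minimax lower bounds for the SW go back to Manole, Balakrishnan and Wasserman [9]. Recently, Tran [16] obtained minimax rates for $\mathrm{SW}_p^p$ under moment conditions, and Douzal, Dieuleveut and Scornet [6] did so over Sobolev classes. Tran and Schreuder [17] treated two-sample testing. The statistical exponents in these works do not depend on $d$.

**Energy-based sliced Wasserstein.** Given an energy $f$, the slicing distribution of [11] has density proportional to $f(A)$. Thus
$$\mathrm{EBSW}_p(\mu,\nu;f)=\Psi(A)^{1/p},\qquad \Psi(A)=\frac{\langle Af(A)\rangle}{\langle f(A)\rangle}.$$
The formal definition in [11] takes $f>0$, with $e^x$ and $x^q+\varepsilon$ as examples. The authors allow $\varepsilon=0$ in practice and use it in their experiments. In that case the denominator vanishes only when $A\equiv0$, and we set $\Psi(0)=0$. For nondecreasing $f$, Chebyshev's association inequality gives, as in [11, Proposition 1],
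$$\langle A\rangle\le\Psi(A)\le\|A\|_\infty. \tag{1}$$

The upper bound in (1) yields $\mathbb E\,\mathrm{EBSW}_p(\mu_n,\mu;f)\lesssim n^{-1/(2p)}$ for the empirical measure $\mu_n$. The order $\sqrt{\log n/n}$ stated in [11] must be replaced by this one when $p>1$, as a measure with two atoms shows. The sample complexity analysis of the importance-weighted variant in [12] is also one-sided. We know of no earlier two-sample rate for the EBSW.

**Perturbations seen from few directions.** Carlier, Figalli, Mérigot and Wang [4] used measures whose projections differ mainly in a small cap to prove the sharp comparison between $\mathrm{SW}_1$ and $W_1$. Related constructions appear in the work of Niles-Weed and Shkrob [15], in the oscillating densities of Zighem [20], and in statistical query lower bounds [5]. We use a perturbation of this kind, together with the standard device of moving a little mass across a gap [1, 9]. The new ingredient is their interaction through the normalizing constant $\langle f(A)\rangle$.

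## 3 Minimax Estimation of the Energy-Based Sliced Wasserstein Distance

**Definition 1.** For a class $\mathcal C\subset\mathcal P(B)$, the minimax risk is
$$\mathcal R_n(f,\mathcal C)=\inf_{T}\ \sup_{\mu,\nu\in\mathcal C}\ \mathbb E\,\big|T-\mathrm{EBSW}_p(\mu,\nu;f)\big|,$$
where $T$ ranges over all functions of two independent i.i.d. samples of size $n$ from $\mu$ and $\nu$. The *plug-in estimator* is $\mathrm{EBSW}_p(\mu_n,\nu_n;f)$.

### 3.1 Polynomial Energy Functions

**Theorem 1.** *Let $d\ge2$, $p,q\ge1$ and $\beta=q/(d-1+pq)$. For all $n\ge1$ and $\varepsilon\in[0,1]$,*
$$\mathcal R_n\big(x^q+\varepsilon,\mathcal P(B)\big)\asymp n^{-\frac1{2p}}+n^{-\frac12}\big(n^{-\frac12}+\varepsilon^{\frac1q}\big)^{\beta-1}.$$
*The plug-in estimator attains this rate. In particular, for $0\le\varepsilon\le n^{-q/2}$ the risk is of order*
$$n^{-\frac{q}{2(d-1+pq)}}.$$

The proof is in Appendix A.3.

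**Comparison with the Wasserstein distance.** By [7, Theorem 1] and the triangle inequality, $W_p$ can be estimated on $\mathcal P(B)$ with error $O(n^{-1/\max(d,2p)})$, up to a logarithm when $d=2p$. We always have $\beta/2<1/(2p)$, and we have $\beta/2<1/d$ when $q\le2$. For $1\le q\le2$, the EBSW with energy $x^q$ is therefore polynomially harder to estimate than $W_p$, for every $p\ge1$ and $d\ge2$.

### 3.2 Smooth Densities and Tolerant Testing

The proof of Theorem 1 uses atoms and a gap in the support. Neither is needed for the curse. For $s\ge0$ and $M>1$, let $\mathcal H(s,M)$ consist of the probability measures $\rho\,\omega$ with $1/M\le\rho\le M$ and $\|\rho\|_{C^s(B)}\le M$. Here $\|\cdot\|_{C^s}$ is the usual Hölder norm, for which $\|1\|_{C^s}=1$. For $s=0$ we require only the pointwise bounds.

**Theorem 2.** *Let $d\ge2$, $1\le p\le2$, $q\ge1$, $s\ge0$ and $M>1$. Then*
$$\mathcal R_n\big(x^q,\mathcal H(s,M)\big)\asymp n^{-\alpha/2},\qquad \alpha=\frac{s+1}{s+1+(d-1)/(pq)}.$$
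*The plug-in estimator attains this rate. The lower bound holds for all $p\ge1$.*

The proof is in Appendix A.4. The plug-in estimator involves no smoothing, so it is optimal for all $s$ simultaneously.

We next consider deciding whether two measures are close. The *total error* of a test is the sum of its worst-case error probabilities under the two hypotheses.

**Proposition 1.** *Let $f(x)=x^q$ with $q\ge1$, and let $\beta'=(q+1)/(d-1+p(q+1))$. For $\mu,\nu\in\mathcal P(B)$, consider*
$$H_0:\ \mathrm{EBSW}_p(\mu,\nu;f)\le n^{-\frac1{2p}}\qquad\text{against}\qquad H_1:\ \mathrm{EBSW}_p(\mu,\nu;f)\ge r .$$
*There are constants $c,C>0$ with the following properties.*

*(a) If $r\le c\,n^{-\beta'/2}$, every test has total error at least $1/2$.*

*(b) If $r\ge C\,n^{-\beta'/2}$, some test has total error at most $1/10$.*

*(c) If $H_0$ is replaced by $\mu=\nu$, then $r\ge Cn^{-1/(2p)}$ suffices in (b).*

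The proof is in Appendix A.5. Part (c) is the kind of conclusion that a one-sample bound supports. By (a), the dimension enters the exponent once the null hypothesis allows a discrepancy of the size of that bound.

### 3.3 Exponential Energy Functions

We include an inverse temperature $\gamma$. By rescaling, the energy $e^x$ on a ball of radius $R$ corresponds to $\gamma=R^p$ on $B$.

**Theorem 3.** *Let $d\ge2$ and $p\ge1$. For all $n\ge2$ and $\gamma\ge1$,*
$$\mathcal R_n\big(e^{\gamma x},\mathcal P(B)\big)\asymp n^{-\frac1{2p}}+\Big(\frac{\log(1+\gamma)}{\gamma}\Big)^{\frac1p}\min\Big\{1,\frac{\gamma}{\sqrt n}\Big\}.$$
*The plug-in estimator attains this rate. Consequently,*
$$\sup_{\gamma\ge1}\mathcal R_n\big(e^{\gamma x},\mathcal P(B)\big)\asymp n^{-\frac1{2p}}(\log n)^{\frac1p}.$$

The proof is in Appendix A.6. As $\gamma$ runs from $0$ to $\infty$, the EBSW interpolates between the SW and the Max-SW. Near $\gamma=\sqrt n$ it is harder to estimate than either endpoint, but only by a logarithmic factor.

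## 4 Comparison of Rates

The table lists the risks on $\mathcal P(B)$ for $p=2$, the order used in the experiments of [11].

| Distance | Minimax risk |
|---|---|
| SW and Max-SW | $\asymp n^{-1/4}$ |
| EBSW with $f(x)=e^x$ | $\asymp n^{-1/4}$ |
| EBSW with $f(x)=e^{\gamma x}$, worst $\gamma\ge1$ | $\asymp n^{-1/4}\sqrt{\log n}$ |
| Wasserstein, $d\ge5$ | $\lesssim n^{-1/d}$ |
| EBSW with $f(x)=x$ | $\asymp n^{-1/(2d+2)}$ |

**The shift.** In [11], the role of $\varepsilon$ is to keep the slicing distribution defined when $\mu=\nu$. Theorem 1 shows that it also acts as a regularization parameter. For $p=2$ and $f(x)=x+\varepsilon$, the rate $n^{-1/4}$ is retained if and only if $\varepsilon\gtrsim n^{-(d+1)/(4d)}$.

**Smoothness.** For $p=2$ and $f(x)=x$, Theorem 2 gives $n^{-(s+1)/(2s+d+1)}$. On the same class, $\mathrm{SW}_2$ can be estimated at rate $n^{-1/2}$, by (8) below. For comparison, an entire $s$-smooth density bounded below on a cube can be estimated in $W_2$ at the faster rate $n^{-(s+1)/(2s+d)}$ when $d\ge3$ [14].

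## 5 Limitations and Conclusion

**Limitations.** Our results concern the EBSW with exact integration over the sphere, and they do not cover its versions with finitely many projections. They are worst-case results, and the hard pairs depend on $n$. We do not track the dependence of the constants on $d$. We also do not determine the rates for $q<1$, or the rate on $\mathcal H(s,M)$ for $p>2$.

**Conclusion.** Lying between two distances that are easy to estimate does not make the EBSW easy to estimate. On the unit ball, the energies $x^q$ with $q\ge1$ bring the dimension back into the exponent for every estimator, even for smooth densities. A sufficiently large shift restores the sliced rate. An exponential energy does so up to a logarithm, for every $\gamma\ge1$.

---

# Supplement

## A Proofs

We write $\eta=n^{-1/2}$ and $\theta'=(\theta_2,\dots,\theta_d)$. For $0<r\le1$, the set $\{|\theta'|\le r\}$ has uniform measure $\asymp r^{d-1}$. The functions $\hat a$ and $\hat A$ are those of the pair $(\mu_n,\nu_n)$, and $\xi=\|\hat A-A\|_\infty$.

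### A.1 Preliminary Lemmas

**Lemma 1.** *(a) The function $a$ is 2-Lipschitz and bounded by 2.*

*(b) If $\tilde A$ corresponds to another pair $\tilde\mu,\tilde\nu\in\mathcal P(B)$, then*
$$|A(\theta)-\tilde A(\theta)|\lesssim W_1(\theta\sharp\mu,\theta\sharp\tilde\mu)+W_1(\theta\sharp\nu,\theta\sharp\tilde\nu).$$

*(c) $\mathbb E\,\xi\lesssim\eta$.*

*(d) If $g:\mathbb S^{d-1}\to[0,4]$ is 4-Lipschitz and $r\ge1$, then $\|g\|_\infty^{r+d-1}\le C_r\langle g^r\rangle$.*

*Proof.* Part (a) follows from $W_p(\theta\sharp\mu,\tilde\theta\sharp\mu)\le|\theta-\tilde\theta|$ and the triangle inequality. Part (b) follows from the quantile formula for $W_p^p$, since $|x|^p$ is Lipschitz on $[-2,2]$.

On $[-1,1]$, $W_1$ is at most twice the uniform distance between distribution functions. Half-spaces have VC dimension $d+1$, so $\mathbb E\sup_{E}|\mu_n(E)-\mu(E)|\le C\sqrt{(d+1)/n}$, where $E$ ranges over half-spaces [19, Theorem 8.3.23]. Together with (b), this proves (c).

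For (d), note that $g\ge\|g\|_\infty/2$ within distance $\|g\|_\infty/8$ of a maximizer. ∎

The next lemma is Le Cam's two-point method [18], applied along a path.

**Lemma 2.** *Suppose that $\nu$ and $(\mu_u)_{0\le u\le U}$ lie in $\mathcal C$, and that $\chi^2(\mu_u\|\mu_v)\le L(u-v)^2$ for some $L\ge1$. Then*
$$\mathcal R_n(f,\mathcal C)\ge c_L\,\big|\mathrm{EBSW}_p(\mu_0,\nu;f)-\mathrm{EBSW}_p(\mu_U,\nu;f)\big|\,\min\{1,\eta/U\}.$$

*Proof.* Divide $[0,U]$ into $m=\lceil2\sqrt L\,U/\eta\rceil$ equal steps. For some step, the values $t_0,t_1$ of the EBSW at its endpoints differ by at least $1/m$ of the total difference. The corresponding laws of the data have Kullback–Leibler divergence at most $nL(U/m)^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore satisfies $\mathbb E_0|T-t_0|+\mathbb E_1|T-t_1|\ge|t_0-t_1|/2$. ∎

Let $w(t)=c_d(1-t^2)^{(d-1)/2}$ be the density of $\theta\sharp\omega$, let $F$ be its distribution function, and let $\bar F=\min\{F,1-F\}$. Then
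$$w(t)\asymp(1-|t|)^{\frac{d-1}2},\qquad \bar F(t)\asymp(1-|t|)^{\frac{d+1}2}\lesssim w(t). \tag{2}$$

**Lemma 3.** *Suppose that $\mu$ and $\nu$ have densities in $[1/M,M]$ with respect to $\omega$. Let $D_\theta$ be the difference of the distribution functions of $\theta\sharp\mu$ and $\theta\sharp\nu$. Then $a(\theta)\asymp\|D_\theta/w\|_{L^p(w)}$.*

*Proof.* Both projected densities lie between $w/M$ and $Mw$. Let $T$ be the increasing map that pushes $\theta\sharp\mu$ to $\theta\sharp\nu$. The ratios $F(y)/F(t)$ and $(1-F(y))/(1-F(t))$ lie in $[M^{-2},M^2]$ for $y=T(t)$. By monotonicity, the same holds for all $y$ between $t$ and $T(t)$. By (2), $w(y)\asymp w(t)$ on this interval.

The $\theta\sharp\nu$-mass of the interval is $|D_\theta(t)|$, so $|T(t)-t|\asymp|D_\theta(t)|/w(t)$. Integrating the $p$-th power against $\theta\sharp\mu$ proves the claim. ∎

### A.2 The Hard Instances

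Fix a smooth radial function $\phi:\mathbb R^d\to[0,1]$, not identically zero, supported in the ball of radius $1/2$. For $\lambda\ge2$ and $0\le\kappa\le1/2$, define
$$\omega_{\lambda,\kappa}=\big(1+\kappa\,\phi(x)\sin(\lambda x_1)\big)\,\omega,\qquad b(\theta)=W_p(\theta\sharp\omega_{\lambda,\kappa},\theta\sharp\omega).$$
The perturbation is odd, so $\omega_{\lambda,\kappa}$ is a probability measure. The constants below do not depend on $\lambda$ or $\kappa$.

**Lemma 4.** *For every $N$,*
$$b(\theta)\le C_N\frac{\kappa}{\lambda}(1+\lambda|\theta'|)^{-N}.$$
*In particular, $\langle b^r\rangle\le C_r(\kappa/\lambda)^r\lambda^{-(d-1)}$ for $r\ge1$. Moreover, $W_1(\theta\sharp\omega_{\lambda,\kappa},\theta\sharp\omega)\gtrsim\kappa/\lambda$ whenever $|\theta'|\le1/\lambda$.*

*Proof.* Write $x=t\theta+y$ with $y\perp\theta$. The first coordinate vector has a component of length $|\theta'|$ in $\theta^\perp$. Since $\phi$ is radial, the difference of the projected densities is
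$$\kappa\sin(\lambda\theta_1t)\,K(t,\lambda|\theta'|),\qquad K(t,z)=\frac1{\mathrm{vol}(B)}\int_{\mathbb R^{d-1}}\phi(t,y)\cos(zy_1)\,dy .$$
The kernel vanishes for $|t|>1/2$. Integration by parts in $y_1$ gives $|K|+|\partial_tK|\le C_N(1+z)^{-N}$ for $z\ge0$.

If $|\theta_1|\ge1/2$, one integration by parts in $t$ yields
$$|D_\theta(t)|\le C_N(\kappa/\lambda)(1+\lambda|\theta'|)^{-N}.$$
Otherwise $|\theta'|\ge1/2$, and the same bound follows from the decay of $K$ with exponent $N+1$. The function $D_\theta$ is supported in $[-1/2,1/2]$, where $w\gtrsim1$. Lemma 3 with $M=2$ gives the pointwise bound on $b$. Taking $N=d$ and integrating gives the moment bound.

Now let $|\theta'|\le1/\lambda$. Then $\lambda|\theta_1|\ge1$ and $K(t,\lambda|\theta'|)\ge\cos(1/2)K(t,0)$. Testing against the 1-Lipschitz function $\sin(\lambda\theta_1t)/\lambda$ gives
$$W_1\ge\frac{\kappa\cos(1/2)}{\lambda}\int\sin^2(\lambda\theta_1t)K(t,0)\,dt .$$
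As a function of $\lambda|\theta_1|\in[1,\infty)$, the integral is continuous and positive, and it has a positive limit at infinity. It is therefore bounded below. ∎

Let $S(x)=x/10$, and let $\mathbf e_2$ be the second coordinate vector. For $0\le u\le1/8$, define
$$\begin{aligned}\nu&=\tfrac12S\sharp\omega+\tfrac14\delta_{\mathbf e_2/2}+\tfrac14\delta_{\mathbf e_2},\\ \mu_u&=\tfrac12S\sharp\omega_{\lambda,\kappa}+\big(\tfrac14-u\big)\delta_{\mathbf e_2/2}+\big(\tfrac14+u\big)\delta_{\mathbf e_2}.\end{aligned}$$
Put $A_u(\theta)=W_p^p(\theta\sharp\mu_u,\theta\sharp\nu)$.

**Lemma 5.** *This family has the following properties.*

*(i) $\chi^2(\mu_u\|\mu_v)\le12(u-v)^2$.*

*(ii) $A_u\le b^p+u$.*

*(iii) $A_u\ge4^{-p}u$ on $\{|\theta_2|\ge1/2\}$.*

*(iv) $A_0\gtrsim(\kappa/\lambda)^p$ on $\{|\theta'|\le1/\lambda\}$.*

*(v) $|A_u(\theta)-A_0(\theta)|\lesssim u|\theta'|$.*

*Proof.* Only the two atoms contribute to the divergence in (i), and their masses are at least $1/8$ and $1/4$. For (ii), couple the projected continuous parts optimally and move mass $u$ between the atoms.

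For (iii), assume by symmetry that $\theta_2\ge1/2$. At the point $\theta_2$, the measure $\theta\sharp\mu_u$ has mass $1/4+u$, while $\theta\sharp\nu$ has mass $1/4$. The rest of $\theta\sharp\nu$ lies in $(-\infty,\theta_2/2]$. Hence a mass of at least $u$ must travel a distance of at least $1/4$.

For (iv), use $W_p\ge W_1$ and Lemma 4, noting that $W_1$ depends only on the difference of the two measures. Finally, (v) follows from Lemma 1(b), since $W_1(\theta\sharp\mu_u,\theta\sharp\mu_0)=u|\theta_2|/2$. ∎

Take $\kappa=0$ and $U=\eta/8$. Then $A_0=0$, while $\Psi(A_U)\gtrsim\eta$ by (1) and (iii). Lemma 2 gives
$$\mathcal R_n(f,\mathcal P(B))\gtrsim\eta^{1/p} \tag{3}$$
for all the energies considered here, with a constant independent of $f$.

### A.3 Proof of Theorem 1

**Upper bound.** We may assume $\xi>0$. For $t\in[0,1]$, let $G_t=(1-t)A+t\hat A$ and $\Psi_t=\Psi(G_t)$. By Minkowski's inequality and Lemma 1(a), $G_t^{1/p}$ is 2-Lipschitz and bounded by 2. For a $C^1$ energy, wherever the denominator is positive,
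$$\frac{d\Psi_t}{dt}=\frac{\big\langle(\hat A-A)\,[\,f(G_t)+(G_t-\Psi_t)f'(G_t)\,]\big\rangle}{\langle f(G_t)\rangle}. \tag{4}$$

Let $f(x)=x^q+\varepsilon$ and $z_t=\langle f(G_t)\rangle^{1/q}$. Lemma 1(d) with $r=pq$ gives
$$\Psi_t^{1/p}\le\|G_t\|_\infty^{1/p}\lesssim z_t^\beta. \tag{5}$$
Recall that $\beta<1/p\le1$. We claim that
$$|\Psi_1^{1/p}-\Psi_0^{1/p}|\lesssim\xi^{1/p}+\xi\max\{\xi,\varepsilon^{1/q}\}^{\beta-1}. \tag{6}$$

Suppose first that $z_t\le\xi$ for some $t$. Then $\varepsilon^{1/q}\le\xi$, and both $\Psi_0$ and $\Psi_1$ are at most $\|G_t\|_\infty+\xi$. Thus (6) follows from (5).

Otherwise $z_t\ge\max\{\xi,\varepsilon^{1/q}\}$ for all $t$. We have $xf'(x)\le qf(x)$, and Hölder's inequality gives $\langle f'(G_t)\rangle\le qz_t^{q-1}$. By (4),
$$\Big|\frac{d\Psi_t}{dt}\Big|\le(1+q)\xi+\frac{q\,\xi\,\Psi_t}{z_t}.$$
Using (5), we obtain
$$\Big|\frac d{dt}(\Psi_t+\xi)^{1/p}\Big|\lesssim\xi^{1/p}+\frac{\xi\,\Psi_t^{1/p}}{z_t}\lesssim\xi^{1/p}+\xi z_t^{\beta-1}.$$
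Integrating in $t$ proves (6), because $0\le(\Psi_t+\xi)^{1/p}-\Psi_t^{1/p}\le\xi^{1/p}$.

The last term of (6) equals $\min\{\xi^\beta,\xi\varepsilon^{(\beta-1)/q}\}$, read as $\xi^\beta$ when $\varepsilon=0$. The right side of (6) is therefore concave and increasing in $\xi$. Jensen's inequality and Lemma 1(c) give the upper bound.

**Lower bound.** Use the family of Lemma 5 with $\kappa=1/2$ and $\lambda=1/h$, where $0<h\le1/2$ and $h^{d-1+pq}\ge\varepsilon$. Lemmas 4 and 5 give
$$\langle A_0^{q+1}\rangle\gtrsim h^{d-1+p(q+1)},\qquad\langle A_0^q\rangle+\varepsilon\lesssim h^{d-1+pq},$$
$$\langle A_u^{q+1}\rangle\lesssim h^{d-1+p(q+1)}+u^{q+1},\qquad\langle A_u^q\rangle\gtrsim u^q .$$
The value $\Psi(A_u)$ is a convex combination of $\langle A_u^{q+1}\rangle/\langle A_u^q\rangle$ and $\langle A_u\rangle$. By (1), the first of these is the larger. Hence, for $0<u\le1/8$,
$$\Psi(A_0)\gtrsim h^p,\qquad\Psi(A_u)\lesssim\frac{h^{d-1+p(q+1)}}{u^q}+u. \tag{7}$$

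Set $\tau=\eta+\varepsilon^{1/q}$, $h=\tau^\beta$ and $U=\Lambda\tau$. Then $h^{d-1+pq}=\tau^q\ge\varepsilon$, and the second bound in (7) becomes
$$\Psi(A_U)\lesssim h^p\big(\Lambda^{-q}+\Lambda\tau^{1-p\beta}\big).$$
First choose the constant $\Lambda\ge1$ large, and then choose $\tau_0>0$ small. Since $p\beta<1$, for $\tau\le\tau_0$ we obtain $h\le1/2$, $U\le1/8$ and $\Psi(A_U)\le\Psi(A_0)/2$. The EBSW thus changes by at least a constant multiple of $h$ along the path. Lemma 2 gives
$$\mathcal R_n\gtrsim h\eta/\tau=\eta\tau^{\beta-1}.$$
If $\tau>\tau_0$, then $\eta\tau^{\beta-1}\lesssim\eta^{1/p}$. In either case, combining with (3) completes the proof. ∎

### A.4 Proof of Theorem 2

Put $k=pq$. For $f(x)=x^q$ and $a\not\equiv0$,
$$\mathrm{EBSW}_p(\mu,\nu;f)=\frac{\|a\|_{k+p}^{q+1}}{\|a\|_k^q}.$$

**Step 1: smoothness widens the peak.** We show that $\|a\|_\infty\lesssim\|a\|_k^\alpha$ for $\mu,\nu\in\mathcal H(s,M)$.

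Let $H=\|a\|_\infty=a(\theta_0)>0$, and let $p'$ be the exponent conjugate to $p$. By Lemma 3 and duality, there is a continuous function $\psi$ on $[-1,1]$ with $\|\psi\|_{L^{p'}(w)}\le1$ such that $Q(\theta)=\int\psi D_\theta\,dt$ satisfies
$$Q(\theta_0)\gtrsim H,\qquad|Q(\theta)|\lesssim a(\theta)\quad\text{for all }\theta .$$
Let $P$ be a primitive of $\psi$, and let $g$ be the difference of the densities of $\mu$ and $\nu$ with respect to $\omega$. Integration by parts gives $Q(\theta)=-\int P(\theta^\top x)g(x)\,\omega(dx)$.

Fix a unit vector $v\perp\theta_0$. Let $R_z$ be the rotation by angle $z$ from $\theta_0$ towards $v$, and put $J(z)=Q(R_z\theta_0)$. Differentiating and then substituting $x=R_zy$, we get
$$J'(z)=-\int\psi(\theta_0^\top y)\,(v^\top y)\,g(R_zy)\,\omega(dy).$$
Since $\|\psi\|_{L^1(w)}\le1$ and $\|g\|_{C^s}\le2M$, we have $\|J'\|_{C^s(\mathbb R)}\lesssim1$. The Landau–Kolmogorov interpolation inequality, which is trivial for $s=0$, now gives
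$$\sup|J'|\lesssim(\sup|J|)^{\frac s{s+1}}\|J'\|_{C^s}^{\frac1{s+1}}\lesssim H^{\frac s{s+1}}.$$
Thus $J(z)\gtrsim H$ for $|z|\le cH^{1/(s+1)}$, uniformly in $v$. It follows that $a\gtrsim H$ on a cap of that radius. Hence $\|a\|_k^k\gtrsim H^{k+(d-1)/(s+1)}=H^{k/\alpha}$.

**Step 2: sampling error.** We show that, for $p\le2$ and every $r\ge1$,
$$\mathbb E\|\hat a-a\|_r^r\le C_r\eta^r. \tag{8}$$

Fix $\theta$, and let $\pi=\theta\sharp\mu$ have density $w_\pi$ and distribution function $F_\pi$. By [1, Theorem 5.1] and (2),
$$\mathbb E\,W_2^2(\pi_n,\pi)\le\frac2{n+1}\int_{-1}^1\frac{F_\pi(1-F_\pi)}{w_\pi}\,dt\lesssim\eta^2 .$$
The density $w$ is log-concave, so it satisfies a Poincaré inequality [2]. Since $w/M\le w_\pi\le Mw$, so do $\pi$ and its product measures, with a constant depending only on $d$ and $M$. Consequently, every 1-Lipschitz function has exponential tails about its mean under $\pi^{\otimes n}$, uniformly in $n$ [8, Chapter 3].

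The map $(t_1,\dots,t_n)\mapsto W_2(n^{-1}\sum_i\delta_{t_i},\pi)$ is $\eta$-Lipschitz. Therefore $\mathbb E\,W_2^r(\pi_n,\pi)\le C_r\eta^r$, and the same holds for $\theta\sharp\nu$. The triangle inequality for $W_p$, the bound $W_p\le W_2$ and integration over $\theta$ give (8).

**Step 3: upper bound.** Fix $r\ge k+p$ with $r/(r+d-1)\ge\alpha$, and let $\zeta=\|\hat a-a\|_r\le2$. Lemma 1(d) gives $\|\hat a-a\|_\infty\lesssim\zeta^\alpha$.

If $\|a\|_k\le2\zeta$, then Step 1 gives $\|a\|_\infty+\|\hat a\|_\infty\lesssim\zeta^\alpha$. By (1), the plug-in error is $O(\zeta^\alpha)$.

Otherwise, for $j\in\{k,k+p\}$,
$$\Big|\frac{\|\hat a\|_j}{\|a\|_j}-1\Big|\le\frac\zeta{\|a\|_k}<\frac12 .$$
The relative error of the plug-in estimator is then $O(\zeta/\|a\|_k)$. By (1) and Step 1, its absolute error is at most $C\zeta\|a\|_k^{\alpha-1}\lesssim\zeta^\alpha$.

Finally, $\mathbb E\,\zeta^\alpha\lesssim\eta^\alpha$ by (8) and Jensen's inequality.

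**Step 4: lower bound.** Here $p\ge1$ is arbitrary. Since $\mathcal R_n$ is nonincreasing in $n$, it suffices to treat large $n$. Set
$$h=\eta^\alpha,\qquad\lambda=h^{-1/(s+1)},\qquad\kappa=c_0\lambda^{-s}.$$
Then $\kappa/\lambda=c_0h$ and $h^k\lambda^{-(d-1)}=\eta^k$. In this step we take
$$\nu=\omega,\qquad\mu_u=\omega_{\lambda,\kappa}+u\,x_2\,\omega,$$
and write $a_u$ and $A_u$ for the corresponding functions. Since $\|\phi\sin(\lambda x_1)\|_{C^s}\lesssim\lambda^s$, these measures lie in $\mathcal H(s,M)$ when $c_0$ and $u$ are at most a small constant. Moreover, $\chi^2(\mu_u\|\mu_v)\le M(u-v)^2$.

We have $a_0=b$. Lemma 4 gives $\langle b^k\rangle\asymp\eta^k$ and $\langle b^{k+p}\rangle\asymp h^p\eta^k$, so $\Psi(A_0)\asymp h^p$.

The distribution functions of $\theta\sharp\mu_u$ and $\theta\sharp\mu_0$ differ by at most $u\bar F$. Lemma 3 and (2) therefore give $a_u\le b+Cu$. In the other direction, $\nu$ has mean zero, while the mean $m_u$ of $\mu_u$ has second coordinate $u/(d+2)$. Since $a_u(\theta)\ge|\theta^\top m_u|$, we get $\|a_u\|_k\gtrsim u$. With $U=\Lambda\eta$, it follows that
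$$\Psi(A_U)\lesssim\frac{h^p\eta^k+U^{k+p}}{U^k}=h^p\big(\Lambda^{-k}+\Lambda^p\eta^{p(1-\alpha)}\big).$$
Choose $\Lambda$ large and then $n$ large. Since $\alpha<1$, we obtain $\Psi(A_U)\le\Psi(A_0)/2$. Lemma 2 gives $\mathcal R_n\gtrsim h=n^{-\alpha/2}$. ∎

### A.5 Proof of Proposition 1

(a) Apply (7) with $\varepsilon=0$, $u=c_1\eta$ and $h=u^{\beta'}$, where $c_1$ is a small constant. Then $\Psi(A_u)\le Cu\le\eta$, so $(\mu_u,\nu)$ satisfies $H_0$. Also $\Psi(A_0)^{1/p}\gtrsim\eta^{\beta'}$, so $(\mu_0,\nu)$ satisfies $H_1$ when $c$ is small. By Lemma 5(i), the two laws of the data have Kullback–Leibler divergence at most $12c_1^2\le1/4$. Their total variation distance is thus at most $1/2$.

(b) Since $\langle A^q\rangle\le\|A\|_{q+1}^q$, we have $\|A\|_{q+1}\le\Psi(A)$. Under $H_0$, Lemma 1(d), applied to $a$ with exponent $p(q+1)$, therefore gives $\|A\|_\infty\lesssim\eta^{p\beta'}$. Under $H_1$, (1) gives $\|A\|_\infty\ge r^p$.

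Reject $H_0$ when $\|\hat A\|_\infty>r^p/2$. If $C$ is large, an error under either hypothesis requires $\xi\ge r^p/4$. Since $p\beta'<1$, Lemma 1(c) and Markov's inequality bound the probability of this event by $1/20$ for large $C$.

(c) Now $A=0$ under the null hypothesis. The same test works as soon as $r^p$ exceeds a large multiple of $\eta$. ∎

### A.6 Proof of Theorem 3

Put $\ell=\log(1+\gamma)/\gamma$.

**Upper bound.** Assume $\xi>0$, and define $G_t$ and $\Psi_t$ as in Appendix A.3. Let $\sigma_t$ be the probability measure on the sphere with density proportional to $e^{\gamma G_t}$. The function $G_t$ is $C$-Lipschitz. Integrating over a cap of radius $1/\gamma$ about its maximizer gives
$$\log\langle e^{\gamma G_t}\rangle\ge\gamma\|G_t\|_\infty-C\log(1+\gamma).$$
The quantity $\gamma\Psi_t-\log\langle e^{\gamma G_t}\rangle$ is the relative entropy of $\sigma_t$ with respect to the uniform measure, so it is nonnegative. Therefore
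$$0\le\|G_t\|_\infty-\Psi_t\lesssim\ell. \tag{9}$$
In particular, $|\Psi_1-\Psi_0|\lesssim\xi+\ell$, and the plug-in error is $O(\xi^{1/p}+\ell^{1/p})$.

Since $\Psi_t=\mathbb E_{\sigma_t}G_t$, inequality (9) also gives
$$\mathbb E_{\sigma_t}|G_t-\Psi_t|=2\,\mathbb E_{\sigma_t}(G_t-\Psi_t)_+\lesssim\min\{\Psi_t,\ell\}\le(\Psi_t+\xi)^{1-1/p}\ell^{1/p}.$$
By (4), $|d\Psi_t/dt|\le\xi\,(1+\gamma\,\mathbb E_{\sigma_t}|G_t-\Psi_t|)$. Hence
$$\Big|\frac d{dt}(\Psi_t+\xi)^{1/p}\Big|\lesssim\xi^{1/p}+\gamma\xi\,\ell^{1/p}.$$
Combining the two estimates bounds the error by $C(\xi^{1/p}+\ell^{1/p}\min\{1,\gamma\xi\})$. Jensen's inequality and Lemma 1(c) give the upper bound.

**Lower bound.** When $\gamma$ is bounded by a constant, (3) suffices. We may therefore take $\gamma$ large. Use the family of Lemma 5 with $\lambda=\gamma^{1/(2p)}$, and write $Z_u=\langle e^{\gamma A_u}\rangle$.

By Lemma 1(b), $Z_0$ is continuous in $\kappa$. It equals 1 at $\kappa=0$. At $\kappa=1/2$, Lemma 5(iv) gives $Z_0\ge c\lambda^{-(d-1)}e^{c\sqrt\gamma}>2$. Fix $\kappa$ so that $Z_0=2$.

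Let $V=\{|\theta'|\le\lambda^{-1/2}\}$, a set of measure $O(\gamma^{-1/(4p)})$. Outside $V$, Lemma 5(ii) and Lemma 4 with $N=4$ give $A_0\lesssim\lambda^{-3p}=\gamma^{-3/2}$. Splitting over $V$ and its complement, we see that the directions with $\gamma A_0\le(\log\gamma)/(8p)$ contribute at most
$$C\gamma^{-1/(8p)}+e^{C/\sqrt\gamma}\le\tfrac32$$
to $Z_0$. The remaining directions carry at least a quarter of the slicing distribution. Thus
$$\Psi(A_0)\ge\frac{\log\gamma}{32p\gamma}\gtrsim\ell. \tag{10}$$

Now let $U=\Lambda/\gamma$. By Lemma 5(iii), $Z_U\ge c\exp(4^{-p}\Lambda)$. Fix the constant $\Lambda$ so that $Z_U\ge16$. By Lemma 5(v), $A_U\le A_0+CU$ everywhere. On $V$, the same property gives $\gamma A_U\le\gamma A_0+C\Lambda\lambda^{-1/2}$, so $e^{\gamma A_U}\le2e^{\gamma A_0}$ there for large $\gamma$. Splitting over $V$ and its complement again,
$$\Psi(A_U)\le CU+C\gamma^{-3/2}+\frac{2\langle A_0e^{\gamma A_0}\rangle}{Z_U}\le\frac{C'}\gamma+\frac{\Psi(A_0)}4 .$$
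By (10), this is at most $\Psi(A_0)/2$ for large $\gamma$. Lemma 2 gives $\mathcal R_n\gtrsim\ell^{1/p}\min\{1,\gamma\eta\}$. Together with (3), this proves the lower bound.

Finally, $\ell^{1/p}\min\{1,\gamma\eta\}$ increases in $\gamma$ on $[1,\sqrt n]$ and decreases afterwards. Evaluating it at $\gamma=\sqrt n$ gives the last assertion of the theorem. ∎
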